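# The Price of Recurrence: k States Match k Spectral Filters up to a Factor of π

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filtering approximates symmetric linear dynamical systems (LDS) with $k$ fixed convolutions. Distillation replaces these convolutions by a recurrence, in practice with several times as many states. We ask how much accuracy is lost when only $k$ states are allowed. For every $k$ and every prior on real eigenvalues, we show that a $k$-state diagonal LDS comes within a factor $\pi$ of the mean squared error of the top $k$ spectral filters. The best general factor previously available was $k+1$. For a discrete prior, the poles come from one symmetric eigenvalue problem containing one random scalar. The factor cannot be lowered to $2.04$, and for complex eigenvalues it grows at least as fast as $\log k$. These results concern full or discounted impulse responses. We also give weaker bounds for a hard context window.

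## 1 Introduction

Sequence models for long contexts are often trained as convolutions and deployed as recurrences. The basic recurrence is the linear dynamical system
$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t .$$
When $A$ is symmetric, spectral filtering [2] learns such a system by convex optimization over $k$ fixed filters, the top eigenvectors of a Hankel matrix. The Spectral Transform Unit (STU) [3] turns this method into a network layer.

SpectraLDS [1] converts a trained STU back into an LDS by fitting each filter with $h$ geometric sequences. Its experiments use $h=80$ states for $k=24$ filters. Its guarantee contains the norm $\lambda_{\max}$ of a pseudo-inverse, which is controlled only empirically, by taking $h$ well above $k$.

The filters, however, are only a means of approximating the unknown system, and a distilled model need not reproduce them. This suggests a different question:

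> How much worse than the best $k$ filters are the best $k$ recurrent states, when both are judged on the systems to be learned?

The filters may be arbitrary sequences, while each state has a single parameter, its pole. One might therefore expect the gap to widen with $k$. For symmetric systems it stays bounded.

### 1.1 Our Contribution

We call the ratio of the two mean squared errors the *price of recurrence*.

- Algorithm 1 converts any $k$ filters into at most $k$ real poles. Theorem 1 bounds its expected loss by **a factor $\pi$**, with no assumption on memory, spectral decay or conditioning.
- Theorem 2 shows that any bank of $k$ filters is matched within the same factor, **at every eigenvalue simultaneously**, by a random $k$-state system.
- Corollary 3 distills a trained STU with **$h=k$ and no $\lambda_{\max}$**. Theorem 4 treats the finite filters used in [1].
- Theorem 5 shows that the worst-case price exceeds $2.04$ for real eigenvalues, and is **unbounded for complex eigenvalues**.

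## 2 Related Work

Our starting point is [1], and our algorithm uses a weighted version of its matrix of spectral coefficients. The extension of SpectraLDS to nonlinear systems [4] inherits the dependence on $\lambda_{\max}$.

Choosing poles is an instance of column subset selection. Volume sampling selects $k$ columns whose squared Frobenius error is within a factor $k+1$ of the best rank-$k$ error, and this is tight for general matrices [5]. With $h\ge k$ columns the factor becomes $(h+1)/(h+1-k)$ [6]. Better factors hold under two-sided assumptions on the spectrum, for example $O(1+\delta k)$ when the eigenvalues decay like $(1-\delta)^j$ [7]. We make no spectral assumption and use the Cauchy structure of geometric sequences instead.

The closest classical results concern the operator norm. Melkman and Micchelli [8] showed that $k$ sections of a totally positive kernel are as good in that norm as its top $k$ eigenfunctions. Related statements hold for Blaschke products [9] and in Hankel-norm approximation [10]. They control the largest eigenvalue of the residual, whereas mean squared error is its trace. Pole selection has also been studied for orthonormal rational bases [11], with recent rate-optimal worst-case results in [12]. We know of no earlier constant-factor comparison in trace.

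Our proofs use several existing ideas. Passing through a model with $k$ stable poles and additional unstable ones is familiar from Glover's model reduction [13]. Identity (4) is the spectral averaging identity from the theory of random operators [14]. The lower bounds use the duality for Hardy-space interpolation of Shapiro and Shields [15]. Theorem 4(c) uses the nodes of [8].

## 3 State Dimension and Accuracy

Table 1 compares guarantees for the mean squared error, relative to that of the top $k$ spectral filters.

| Method | States | Eigenvalues | Error ratio |
|---|---|---|---|
| Volume sampling [5] | $k$ | any | $\le k+1$ |
| Oversampling [6] | $h\ge k$ | any | $\le (h+1)/(h+1-k)$ |
| **Theorems 1 and 2** | $k$ | real | $\le\pi$ |
| Any LDS, worst case (Theorem 5) | $k$ | real | $>2.04$ |
| Any LDS, worst case (Theorem 5) | $k$ | complex | $\Omega(\log k)$ |

*Table 1: States are counted per input channel. Ratios refer to the full impulse response.*

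## 4 Problem Background

### 4.1 Linear Dynamical Systems

For $|\alpha|<1$, define the unit vector
$$\kappa_\alpha=\sqrt{1-|\alpha|^2}\,(1,\alpha,\alpha^2,\dots)\in\ell^2 .$$
A stable symmetric LDS has impulse response
$$\psi=(CA^tB)_{t\ge0}=\sum_\ell R_\ell\otimes\kappa_{\alpha_\ell},$$
where the $\alpha_\ell\in(-1,1)$ are the eigenvalues of $A$ and the $R_\ell$ are matrices. We use the norm $\|\psi\|^2=\sum_t\|CA^tB\|_F^2$, which is the output power under white-noise input.

For a subspace $V\subset\ell^2$, write $d_V(\alpha)=\operatorname{dist}(\kappa_\alpha,V)$. For a list of poles $\beta=(\beta_1,\dots,\beta_h)$ in the open unit disc, let $W_\beta$ be the span of the $\kappa_{\beta_j}$. A repeated pole stands for a Jordan block and contributes the corresponding derivatives of $(\beta_j^t)_{t\ge 0}$. The state responses of any single-input LDS with eigenvalues $\beta$ lie in $W_\beta$.

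Identify $\ell^2$ with the Hardy space $H^2$ through the isometry $a\mapsto\sum_t\overline{a_t}z^t$. Then $\kappa_\alpha$ is the normalized reproducing kernel at $\alpha$, and $W_\beta=(\Theta_\beta H^2)^\perp$, where
$$\Theta_\beta(z)=\prod_j\frac{z-\beta_j}{1-\overline{\beta_j}z}.$$
This gives the classical formula
$$d_{W_\beta}(\alpha)=|\Theta_\beta(\alpha)|. \tag{1}$$

### 4.2 Spectral Filters and the Price of Recurrence

A *prior* is a finite positive measure $\nu$ on the eigenvalues. Its spectral filters are the eigenvectors of
$$Z_\nu=\int\kappa_\alpha\kappa_\alpha^*\,d\nu(\alpha),$$
with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. The prior $d\nu=\frac{1-\alpha}{1+\alpha}\,d\alpha$ on $[0,1)$ gives the matrix $Z_{ij}=2/((i+j)^3-(i+j))$ of [1, 2].

The best errors achievable with $k$ filters and with $k$ states are
$$\mathrm{SF}_k(\nu)=\min_{\dim V\le k}\int d_V^2\,d\nu=\sum_{j>k}\sigma_j,\qquad \mathrm{LDS}_k(\nu)=\inf_{\beta_1,\dots,\beta_k}\int d_{W_\beta}^2\,d\nu .$$
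The price of recurrence is $\mathrm{LDS}_k(\nu)/\mathrm{SF}_k(\nu)$, and it is at least $1$.

Discounting lag $t$ by $r^{2t}$, with $0<r<1$, replaces each $\kappa_\alpha$ by a multiple of $\kappa_{r\alpha}$. It is therefore only a change of prior, and our upper bound on the price covers it.

## 5 Algorithm and Main Result

### 5.1 From Filters to Poles

Let the rows of $\Phi_{1:k}$ be real orthonormal filters spanning a subspace $V$. They need not be spectral filters.

> **Algorithm 1: Filters to Poles**
>
> **Input:** Filters $\Phi_{1:k}$ and a prior $\nu=\sum_{i=1}^nw_i\delta_{\alpha_i}$ on $(-1,1)$.
>
> 1. Form the $n\times k$ matrix $M$ with rows $\sqrt{w_i}\,(\Phi_{1:k}\kappa_{\alpha_i})^\top$. Let $P$ be the orthogonal projection onto its column space.
> 2. Set $\xi_i=(1-\alpha_i)/(1+\alpha_i)$ and $X=\operatorname{Diag}(\xi_1,\dots,\xi_n)$.
> 3. Draw $\theta$ uniformly from $(0,1)$.
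> 4. Find the distinct positive eigenvalues $\eta_j$ of
> $$S=\frac{X^{1/2}(P-\theta I)X^{1/2}}{1-\theta}.$$
> 5. **Return** the poles $\beta_j=(1-\eta_j)/(1+\eta_j)$.

**Theorem 1.** *Algorithm 1 returns at most $k$ distinct poles in $(-1,1)$, and*
$$\mathbb E_\theta\int d_{W_\beta}^2\,d\nu\;\le\;\pi\int d_V^2\,d\nu .$$

The matrix $M$ enters only through its column space, which is why its condition number does not appear. By (1), the error of a draw can be evaluated in $O(nk)$ operations. By Markov's inequality, each draw is within a factor $2\pi$ with probability at least $1/2$.

At $\theta=0$, step 4 would return the Ritz values of an ordinary Galerkin projection. A positive $\theta$ instead makes the discarded directions unstable. The analysis in Appendix A.1 bounds the resulting error by the real part of a resolvent, whose integral over all real $\theta$ can be computed exactly.

Since the bound holds for all weights, duality removes the prior.

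**Theorem 2.** *For every real subspace $V\subset\ell^2$ with $\dim V\le k$, there is a random list $\beta$ of at most $k$ poles in $(-1,1)$ such that*
$$\mathbb E\,d_{W_\beta}(\alpha)^2\le\pi\,d_V(\alpha)^2\qquad\text{for all }\alpha\in(-1,1).$$
*Consequently, every prior on $(-1,1)$ satisfies*
$$\mathrm{SF}_k(\nu)\le\mathrm{LDS}_k(\nu)\le\pi\,\mathrm{SF}_k(\nu).$$
*The infimum defining $\mathrm{LDS}_k(\nu)$ obeys this bound even when restricted to distinct real poles in any nondegenerate interval carrying $\nu$.*

The last sentence means that diagonal systems suffice, and that positive poles suffice for a prior on $[0,1)$. The distribution in Theorem 2 is obtained by a compactness argument (Appendix A.2).

### 5.2 Distilling a Trained STU

Let $\hat\psi$ be the impulse response of a trained model whose entries lie in $V$. We distill it by projecting each entry orthogonally onto $W_\beta$. The result $\Pi_\beta\hat\psi$ is the impulse response of an LDS with at most $k$ states per input channel.

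**Corollary 3.** *Draw $\beta$ as in Theorem 2, independently of $\psi$ and $\hat\psi$.*

*(a) For every stable symmetric LDS $\psi$, of any state dimension,*
$$\mathbb E_\beta\|\psi-\Pi_\beta\hat\psi\|^2\le\|\psi-\hat\psi\|^2+\pi\Big(\sum_\ell\|R_\ell\|_F\,d_V(\alpha_\ell)\Big)^2 .$$

*(b) Suppose $\psi$ is random and $\mathbb E\sum_\ell\|R_\ell\|_F^2<\infty$. Suppose also that, given the eigenvalues, the $R_\ell$ are independent with mean zero. Then, however $\hat\psi$ was trained,*
$$\mathbb E\|\psi-\Pi_\beta\hat\psi\|^2\le(1+\pi)\,\mathbb E\|\psi-\hat\psi\|^2 .$$

The sum in (a) is the usual eigenvalue-by-eigenvalue bound on the approximation error of spectral filtering. Neither part requires $W_\beta$ to approximate the individual filters.

### 5.3 Finite Windows

The filters in [1] have length $L$. Let $\mu_L(\alpha)=(1-\alpha)(1,\alpha,\dots,\alpha^{L-1})$ and $Z_L=\int_0^1\mu_L\mu_L^\top\,d\alpha$. Define
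$$\mathrm{SF}_k^L=\sum_{j>k}\sigma_j(Z_L),\qquad \mathrm{LDS}_k^L=\inf_{\beta\in(0,1)^k}\int_0^1\operatorname{dist}\big(\mu_L(\alpha),\operatorname{span}_j\mu_L(\beta_j)\big)^2d\alpha .$$

**Theorem 4.** *For $1\le k<L$ and every integer $m\ge1$:*

*(a)* $\;\mathrm{LDS}_k^L\le\pi\big(\mathrm{SF}_k^L+\frac1{8L^2}\big)$;

*(b)* $\;\mathrm{LDS}_k^L\le e\pi\big(\mathrm{SF}_k^{mL}+e^{-m}\big)$;

*(c)* $\;\mathrm{LDS}_k^L\le2e\lceil\frac13\log(6L)\rceil\,\sigma_{k+1}(Z_L)$.

Part (a) gives a constant price down to squared errors of order $L^{-2}$. Part (b) reaches any accuracy $\varepsilon$, at the cost of comparing with filters that are longer by a factor $\log(1/\varepsilon)$. Part (c) bounds the price by $O(\log L)$ for every $k$.

## 6 Lower Bounds

The next theorem holds against all stable single-input systems with $k$ states, including those with complex poles and Jordan blocks.

**Theorem 5.**

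*(a) The supremum of $\mathrm{LDS}_k(\nu)/\mathrm{SF}_k(\nu)$, over $k$ and over priors on $(0,1)$, is at least $3\sqrt3\,\pi/8>2.04$.*

*(b) For infinitely many $k$, there is a conjugation-invariant prior on the unit disc with*
$$\mathrm{LDS}_k(\nu)\ge\frac{\log_2k-1}{105}\,\mathrm{SF}_k(\nu)>0 .$$

Thus the symmetry assumption in Theorem 2 cannot be weakened to normality. In the operator norm, by contrast, the comparison of [9] also holds for complex eigenvalues.

## 7 Conclusion and Discussion

For symmetric systems, the worst-case price of recurrence is an absolute constant between $2.04$ and $\pi$. Extra states may help to reproduce the filters, but they are not needed to match the filters' mean squared error up to a constant.

We have not determined the exact constant, or whether $\log k$ is the true order for complex eigenvalues. For a hard window we have not proved a purely multiplicative constant valid for every $k$. Our results assume exact arithmetic, and we report no experiments.

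## A Appendix

### A.1 Analysis of Theorem 1

By Sylvester's law of inertia, $S$ is invertible and has exactly $\operatorname{rank}P\le k$ positive eigenvalues. This proves the claim about the poles. If $P=I$, the poles are the $\alpha_i$ and the error is zero. Otherwise, let $U$ be a real matrix with orthonormal columns such that $UU^\top=I-P$.

**Step 1: The filter error in the frequency domain.** Put $b_i=\sqrt{2\xi_iw_i}$ and $g(s)=(sI+X)^{-1}b$. Substituting $\alpha=(1-\xi)/(1+\xi)$ gives
$$K_{ij}:=\sqrt{w_iw_j}\,\langle\kappa_{\alpha_i},\kappa_{\alpha_j}\rangle=\frac{b_ib_j}{\xi_i+\xi_j},\qquad |\Theta_\beta(\alpha_i)|=\prod_j\left|\frac{\eta_j-\xi_i}{\eta_j+\xi_i}\right| .$$
In particular, $K=\frac1{2\pi}\int_{\mathbb R}g(\mathrm i\omega)g(\mathrm i\omega)^*\,d\omega$.

Let $\mathcal A$ be the matrix with rows $\sqrt{w_i}\,\kappa_{\alpha_i}^\top$. Then $K=\mathcal A\mathcal A^\top$ and $M=\mathcal A\Phi_{1:k}^\top$. Since $U^\top M=0$,
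$$\frac1{2\pi}\int_{\mathbb R}\|U^\top g(\mathrm i\omega)\|^2d\omega=\|U^\top\mathcal A\|_F^2=\|U^\top(\mathcal A-M\Phi_{1:k})\|_F^2\le\int d_V^2\,d\nu. \tag{2}$$

**Step 2: The pole error in the frequency domain.** Define
$$E=I-\theta^{-1}UU^\top,\qquad \hat g(s)=(sE+X)^{-1}b,\qquad \delta=g-\hat g .$$
Since $E^{-1}=(P-\theta I)/(1-\theta)$, we have
$$\hat g(s)=X^{-1/2}S(sI+S)^{-1}X^{-1/2}b .$$
The matrix $S$ is symmetric and invertible. Hence the poles of $\hat g$ in the closed left half-plane are simple and lie among the points $-\eta_j$. Moreover, $\delta(0)=0$ and $\delta(s)=O(1/|s|)$ at infinity.

Fix $i$. We claim that
$$w_i|\Theta_\beta(\alpha_i)|^2\le\frac1{2\pi}\int_{\mathbb R}\frac{\xi_i\,|\delta_i(\mathrm i\omega)|^2}{|\omega|}\,d\omega. \tag{3}$$
If $\xi_i$ equals some $\eta_j$, the left side vanishes. Otherwise, using the principal square root, set
$$f(s)=\sqrt{\frac{\xi_i}{-s}}\;\frac{s+\xi_i}{s-\xi_i}\;\prod_j\frac{\eta_j+s}{\eta_j-s}\;\delta_i(s).$$
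The rational factors cancel every pole of $\delta_i$ in the left half-plane. So $f$ is analytic there, continuous up to the imaginary axis, and $O(|s|^{-3/2})$ at infinity. Cauchy's formula and the Cauchy–Schwarz inequality give
$$2\xi_i|f(-\xi_i)|^2\le\frac1{2\pi}\int_{\mathbb R}|f(\mathrm i\omega)|^2d\omega .$$
The rational factors have modulus one on the axis, so the right side equals that of (3). The residue of $\delta_i$ at $-\xi_i$ is $b_i$, so $|f(-\xi_i)|=b_i|\Theta_\beta(\alpha_i)|/(2\xi_i)$. Thus the left sides agree as well, proving (3).

**Step 3: Averaging over $\theta$.** Fix $s=\mathrm i\omega\ne0$ and write
$$Q=(sI+X)^{-1},\qquad F=U^\top QU,\qquad y=U^\top g(s).$$
None of these depends on $\theta$. The Hermitian part of $F$ is $U^\top Q^*XQU$, which is positive definite.

The definition of $\hat g$ gives $(sI+X)\delta=U\rho$, where $\rho=-(s/\theta)U^\top\hat g$. Hence $\delta=QU\rho$, and
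$$F\rho=U^\top\delta=y+(\theta/s)\rho,\qquad\text{that is,}\qquad \big(F+\mathrm i(\theta/\omega)I\big)\rho=y .$$
Therefore
$$\|X^{1/2}\delta\|^2=\operatorname{Re}\,\rho^*F\rho=\operatorname{Re}\,\rho^*y=\operatorname{Re}\,y^*\big(F+\mathrm i(\theta/\omega)I\big)^{-1}y .$$

The spectrum of $F$ lies in the open right half-plane. So, as $T\to\infty$,
$$\int_{-T}^T(F+\mathrm i\tau I)^{-1}d\tau=-\mathrm i\big[\log(F+\mathrm iTI)-\log(F-\mathrm iTI)\big]\longrightarrow\pi I .$$
The Hermitian part of the integrand is positive for every real $\tau$, and thus
$$\int_{\mathbb R}\operatorname{Re}\,y^*(F+\mathrm i\tau I)^{-1}y\,d\tau=\pi\|y\|^2. \tag{4}$$
Substituting $\tau=\theta/\omega$ and keeping only $0<\theta<1$, we obtain
$$\mathbb E_\theta\|X^{1/2}\delta(\mathrm i\omega)\|^2\le\pi|\omega|\,\|U^\top g(\mathrm i\omega)\|^2 .$$

Finally, sum (3) over $i$, take expectations, and apply Tonelli's theorem and (2):
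$$\mathbb E_\theta\int d_{W_\beta}^2\,d\nu\le\frac1{2\pi}\int_{\mathbb R}\frac{\mathbb E_\theta\|X^{1/2}\delta(\mathrm i\omega)\|^2}{|\omega|}\,d\omega\le\pi\int d_V^2\,d\nu .\qquad\blacksquare$$

### A.2 Analysis of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Allow poles at $\pm1$, and read them as absent, since they contribute factors of modulus one to $\Theta_\beta$. For fixed $\alpha\in(-1,1)$, the function $\beta\mapsto|\Theta_\beta(\alpha)|^2$ is then continuous on $[-1,1]^k$.

Fix $\alpha_1,\dots,\alpha_n$. As the law of $\beta$ ranges over the probability measures on $[-1,1]^k$, the vectors
$$\big(\mathbb E|\Theta_\beta(\alpha_i)|^2-\pi\,d_V(\alpha_i)^2\big)_{i\le n}$$
form a compact convex set. If this set missed the nonpositive orthant, some nonnegative weight vector $w$ would have positive inner product with all of its members. This would contradict Theorem 1 for the prior $\sum_iw_i\delta_{\alpha_i}$.

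So every finite family of the required inequalities can be satisfied. Each inequality defines a weakly closed set of laws, and the space of laws is weakly compact. Hence one law satisfies them all.

Now let $V$ be the span of the top $k$ spectral filters of $\nu$, and integrate over $\nu$. Some list $\beta$ then has error at most $\pi\,\mathrm{SF}_k(\nu)$. Suppose an interval $I$ carries $\nu$. Moving a pole outside $I$ to the nearest endpoint of $I$ does not increase $|\Theta_\beta|$ on $I$. By dominated convergence, the poles can then be made distinct and interior to $I$ with an arbitrarily small change in the error. $\blacksquare$

**Proof of Corollary 3.** By orthogonality,
$$\|\psi-\Pi_\beta\hat\psi\|^2=\|\Pi_\beta(\psi-\hat\psi)\|^2+\|\psi-\Pi_\beta\psi\|^2 .$$
The first term is at most $\|\psi-\hat\psi\|^2$.

For (a), we have $\|\psi-\Pi_\beta\psi\|\le\sum_\ell\|R_\ell\|_F\,d_{W_\beta}(\alpha_\ell)$. Apply Minkowski's inequality over $\beta$, and then Theorem 2.

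For (b), the cross terms vanish in expectation. Writing $\Pi_V$ for the entrywise projection onto $V$,
$$\mathbb E\|\psi-\Pi_\beta\psi\|^2=\mathbb E\sum_\ell\|R_\ell\|_F^2\,d_{W_\beta}(\alpha_\ell)^2\le\pi\,\mathbb E\sum_\ell\|R_\ell\|_F^2\,d_V(\alpha_\ell)^2=\pi\,\mathbb E\|\psi-\Pi_V\psi\|^2 .$$
Since the entries of $\hat\psi$ lie in $V$, we have $\|\psi-\Pi_V\psi\|\le\|\psi-\hat\psi\|$. $\blacksquare$

### A.3 Analysis of Theorem 4

**Parts (a) and (b).** Let $0<r\le1$, $D=\operatorname{Diag}(1,r,r^2,\dots)$ and $L'\ge L$. The vector $D\mu_\infty(\alpha)$ is a multiple of $\kappa_{r\alpha}$, so $DZD=Z_\nu$ for a prior $\nu$ on $[0,r)$. Apply Theorem 2 with poles $r\beta_j\in(0,r)$, and keep only the first $L$ lags. This gives
$$r^{2L}\,\mathrm{LDS}_k^L\le\pi\,\mathrm{SF}_k(\nu).$$

To bound $\mathrm{SF}_k(\nu)$, pad the top $k$ eigenvectors of $Z_{L'}$ with zeros and multiply them by $D$. These filters show that
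$$\mathrm{SF}_k(\nu)\le\mathrm{SF}_k^{L'}+r^{2L'}\sum_{i>L'}Z_{ii}.$$
Since $Z_{ii}\le\frac12\big[(2i-1)^{-2}-(2i+1)^{-2}\big]$, the sum is at most $1/(8L'^2)$. Taking $r=1$ and $L'=L$ gives (a). Taking $r=e^{-1/(2L)}$ and $L'=mL$ gives (b).

**Part (c).** Let $r=e^{-1/(2L)}$ and $v(a)=(1,a,\dots,a^{L-1})$. Let $\tilde\nu$ be the image of $(1-\alpha)^2d\alpha$ on $[0,1]$ under $a=r\alpha$. The matrix $\tilde Z=\int vv^\top d\tilde\nu$ is obtained from $Z_L$ by multiplying on both sides by a diagonal contraction. Its $(k+1)$-st eigenvalue $\tilde\sigma$ is therefore at most $\sigma_{k+1}(Z_L)$. Let $\phi$ be the corresponding eigenvector, and identify vectors with polynomials through $f(a)=\langle f,v(a)\rangle$.

*The nodes.* The moment matrix $\tilde Z$ is strictly totally positive. By the Gantmacher–Krein theorem [16], the coefficients of $\phi$ have exactly $k$ sign changes. Descartes' rule then allows at most $k$ positive zeros, counted with multiplicity. On the other hand, $\tilde\sigma\phi_t=\int a^t\phi(a)\,d\tilde\nu$, and the kernel $a^t$ does not increase the number of sign changes. So $\phi(a)$ changes sign at least $k$ times in $(0,r)$. Its positive zeros are therefore $k$ simple zeros $a_1,\dots,a_k\in(0,r)$.

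Put $q(a)=\prod_j(a-a_j)$. Let $\mathcal H$ be the space of multiples of $q$ of degree less than $L$, and let $\mathcal K$ be its reproducing kernel. The space $\mathcal H$ is the orthogonal complement of the vectors $v(a_j)$. Choosing $\beta_j=a_j/r$ gives
$$\mathrm{LDS}_k^L\le e\int\mathcal K(a,a)\,d\tilde\nu .$$

Let $p$ be the orthonormal polynomial of degree $L-k$ for the weight $|q|^2$ on the unit circle. Let $p^*$ be its reversal, and put $\zeta=p/p^*$. The Christoffel–Darboux formula [17] gives, for $a,a'\in(-1,1)$,
$$\mathcal K(a,a')=(qp^*)(a)\,(qp^*)(a')\,\frac{1-\zeta(a)\zeta(a')}{1-aa'}, \tag{5}$$
where $p^*$ has no zeros and $|\zeta|<1$ on $(-1,1)$.

*The operator norm.* By (5), $\mathcal K(a,a')$ has the sign of $\phi(a)\phi(a')$ for $a,a'\in(0,r)$. Since $\phi\in\mathcal H$ and $\tilde Z\phi=\tilde\sigma\phi$, it follows that
$$\int|\mathcal K(a,a')|\,|\phi(a')|\,d\tilde\nu(a')=\tilde\sigma|\phi(a)| .$$
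By Schur's test, the integral operator with kernel $\mathcal K$ has norm at most $\tilde\sigma$. Equivalently, $\int f^2d\tilde\nu\le\tilde\sigma\|f\|^2$ for all $f\in\mathcal H$.

*The trace.* Formula (5) and the inequality $(1-uu')^2\ge(1-u^2)(1-u'^2)$ give
$$\mathcal K(a,a_0)^2\ge\langle\kappa_a,\kappa_{a_0}\rangle^2\,\mathcal K(a,a)\,\mathcal K(a_0,a_0).$$
In the coordinate $a=\tanh(t/2)$, we have $\langle\kappa_a,\kappa_{a_0}\rangle=\operatorname{sech}((t-t_0)/2)$. The support of $\tilde\nu$ lies in $0\le t\le\log(6L)$. Cover this range by $\lceil\frac13\log(6L)\rceil$ intervals of length $3$.

In each interval, choose $a_0$ near the midpoint with $q(a_0)\ne0$. Since $\operatorname{sech}^2(3/4)>1/2$, we can arrange that $\langle\kappa_a,\kappa_{a_0}\rangle^2\ge1/2$ throughout the interval. Applying the operator bound to $f=\mathcal K(\cdot,a_0)$ shows that this interval contributes at most $2\tilde\sigma$ to $\int\mathcal K(a,a)\,d\tilde\nu$. Summing over the intervals proves (c). $\blacksquare$

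### A.4 Analysis of Theorem 5

Both parts follow from one lemma.

**Lemma 6.** *Let $\alpha_1,\dots,\alpha_n$ be distinct points of the unit disc. Let $G$ be the Gram matrix of the vectors $\kappa_i=\kappa_{\alpha_i}$, and put*
$$\Gamma=\sup_{\|f\|=1}\sum_i|\langle f,\kappa_i\rangle|^4 .$$
*Let $\Theta_i$ be the Blaschke product with zeros $\alpha_j$, $j\ne i$. For $w_i=|\Theta_i(\alpha_i)|^{-2}$ and $\nu=\sum_iw_i\delta_{\alpha_i}$,*
$$\mathrm{SF}_{n-1}(\nu)=1/\|G\|,\qquad \mathrm{LDS}_{n-1}(\nu)\ge1/\Gamma .$$

*Proof.* Work in $H^2$. Let $\Theta$ be the Blaschke product with all $n$ zeros, and let $W$ be the span of the $\kappa_i$. On the circle, the map $\mathcal Jf=\Theta\bar z\bar f$ is an antiunitary involution of $W$. The vectors $u_i=\mathcal J\kappa_i=\Theta_i\kappa_i$ satisfy
$$\langle u_i,\kappa_j\rangle=\delta_{ij}\,\Theta_i(\alpha_i).$$
Up to unimodular factors, they are therefore the basis dual to $(\sqrt{w_i}\,\kappa_i)$. Dual bases have reciprocal Gram eigenvalues, and the Gram matrix of the $u_i$ has norm $\|G\|$. Thus the smallest nonzero eigenvalue of $Z_\nu$ is $1/\|G\|$, which is the first claim.

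Now let $\beta$ be any list of $n-1$ poles. By counting dimensions, there is a unit vector $f\in W$ orthogonal to $W_\beta$. Then $f=\Theta_\beta g$ with $\|g\|=1$. Expanding $f$ in the basis $(u_i)$ and pairing with $f$ gives
$$1=\sum_i\frac{\Theta_\beta(\alpha_i)}{\Theta_i(\alpha_i)}\,\langle g,\kappa_i\rangle\,\langle\mathcal Jf,\kappa_i\rangle .$$
Two applications of the Cauchy–Schwarz inequality yield $1\le\Gamma\sum_iw_i|\Theta_\beta(\alpha_i)|^2$. $\blacksquare$

**Proof of Theorem 5(a).** Take $\alpha_j=\tanh(j\Delta/2)$ for $1\le j\le n$. Then $G_{ij}=\operatorname{sech}((i-j)\Delta/2)$. Testing $G$ on the all-ones vector gives
$$\liminf_{n\to\infty}\|G\|\ge\sum_{j\in\mathbb Z}\operatorname{sech}(j\Delta/2)\ge2\pi/\Delta-1 .$$

For a unit vector $f$, let $F(t)=\langle f,\kappa_{\tanh(t/2)}\rangle$. Because $\operatorname{sech}(t/2)=\int e^{\mathrm i\omega t}\operatorname{sech}(\pi\omega)\,d\omega$, we can write
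$$F(t)=\int e^{\mathrm i\omega t}\varphi(\omega)\,d\omega\qquad\text{with}\qquad\int|\varphi|^2\cosh(\pi\omega)\,d\omega\le1 .$$
Hölder's inequality gives $\|\varphi\|_{4/3}^4\le\int\operatorname{sech}^2(\pi\omega)\,d\omega=2/\pi$. The sharp Young inequality [18] states that $\|\varphi*\varphi\|_2^2\le\frac4{3\sqrt3}\|\varphi\|_{4/3}^4$. Hence
$$\int|F|^4dt=2\pi\|\varphi*\varphi\|_2^2\le\frac{16}{3\sqrt3}.$$

We also have $|F|\le1$, $\|F\|_2^2\le2\pi$ and $\|F'\|_2^2\le2\pi$. So $|F|^4$ has total variation at most $8\pi$. Comparing the sum $\Delta\sum_j|F(j\Delta)|^4$ with the integral gives
$$\Delta\,\Gamma\le\frac{16}{3\sqrt3}+8\pi\Delta .$$
Apply Lemma 6, let $n\to\infty$, and then let $\Delta\to0$. The resulting lower bound is $2\pi\cdot3\sqrt3/16=3\sqrt3\,\pi/8$. $\blacksquare$

**Proof of Theorem 5(b).** Fix $J\ge2$. Take the points $\alpha=(1-\xi)/(1+\xi)$ with
$$\xi=2^{-j}(1+\mathrm il),\qquad 0\le j<J,\qquad l\in\mathbb Z,\quad|l|<2^j .$$
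There are $n<2^{J+1}$ of them. The points and the weights of Lemma 6 are invariant under conjugation. Writing $a=\operatorname{Re}\xi$ and $a'=\operatorname{Re}\xi'$, we have
$$|G_{\xi\xi'}|^2=\frac{4aa'}{|\xi+\overline{\xi'}|^2}.$$

For $\xi'=1$, each point on level $j$ has $|G_{\xi\xi'}|^2\ge\frac45\,2^{-j}$. Level $j$ contains at least $2^j$ points, so
$$\|G\|\ge\sum_\xi|\langle\kappa_0,\kappa_{\alpha}\rangle|^2\ge\tfrac45J .$$

Next, $\langle f,\kappa_i\rangle^2=\langle f\otimes f,\kappa_i\otimes\kappa_i\rangle$. So $\Gamma$ is at most the norm of the matrix with entries $|G_{\xi\xi'}|^2$. Fix $\xi$, and sum over the level with real part $a'$. Bounding the sum by its largest possible term plus an integral gives
$$\sum_{\operatorname{Re}\xi'=a'}|G_{\xi\xi'}|^2\le\frac{4aa'}{(a+a')^2}+\frac{4\pi a}{a+a'}\le\frac{(4+4\pi)\,a}{a+a'} .$$
Schur's test with weights $\sqrt{\operatorname{Re}\xi}$ now gives
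$$\Gamma\le(4+4\pi)\sum_{m\in\mathbb Z}\frac1{2^{m/2}+2^{-m/2}}\le(4+4\pi)\Big(\frac12+\frac\pi{\log2}\Big)<84 .$$
By Lemma 6 with $k=n-1$, the price is at least $J/105\ge(\log_2k-1)/105$. $\blacksquare$
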